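\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimax Universal Feature Selection with Noisy Observations and Directional Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the universal feature selection theorem of Tang and Han \cite{TH}, in which the singular vectors of a noisy canonical dependence matrix are optimal up to a residual of first order in the symmetry deviation $\delta$ and the noise level $\eta$. For inferring an attribute of one variable from the other variable, we show that the relative loss in error exponent is of order $(\delta+\eta)^2$ whenever the retained singular values are separated from the rest. The bound is explicit, does not depend on the alphabet sizes, holds for every invertible noise channel, and is best possible. For binary attributes, and for arbitrary attributes without noise, we find the exact worst-case efficiency as a function of the spectrum, together with a converse that applies to all features. Our symmetry condition concerns the least distinguishable pair of attribute values. It reduces to a second-moment condition for binary attributes, while for ternary attributes we show that second moments of the information matrix guarantee nothing. At $\delta=0$, the condition is necessary and sufficient for the singular vectors to be universally optimal.
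\end{abstract}

\begin{IEEEkeywords}
Universal feature selection, error exponents, minimax efficiency, noisy observations, local information geometry.
\end{IEEEkeywords}

\section{Introduction}

Features often have to be chosen before the inference task is known. A theory of such features should say how much is lost when the assumptions about the task are only roughly correct and the data are corrupted.

For the Markov chain $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$, the works \cite[Theorem~1]{XHZW} and \cite[Section~5.4]{HMWZ} draw the latent attributes $U$, $V$ from rotation invariant ensembles and arrive at features given by the singular value decomposition (SVD) of the canonical dependence matrix. The closest work to ours is \cite[Theorem~3]{TH}. It allows noisy observations and approximately invariant second moments, at the price of a first-order residual with an unspecified constant.

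This paper compares the SVD features directly with the best features available to a designer who knows both the ensemble and the noise channels. The contributions are the following.
\begin{itemize}
\item A symmetry condition that is meaningful for attribute alphabets of any size (Definition~\ref{def:pair}), and the reasons why the condition of \cite{TH} has to be changed (Lemma~\ref{lem:degenerate}, Example~\ref{ex:ternary}).
\item An efficiency bound whose loss, under a spectral gap, is quadratic in the asymmetry and the noise (Theorem~\ref{thm:main}).
\item A converse for arbitrary features, which shows that the bound is sharp and gives exact minimax values (Theorem~\ref{thm:converse}).
\item A characterization of the ensembles for which the SVD features are always optimal (Theorem~\ref{thm:iff}).
\end{itemize}

That a spectral gap makes eigenvalue errors quadratic is classical. Relative bounds of this kind are in \cite{DH}, sharp additive bounds in \cite{LL}, and bounds for principal component analysis in \cite{RW}. Our Lemma~\ref{lem:matrix}(1) is in the spirit of \cite{DH,LL}, and the pairing of singular values in \eqref{eq:Gsigma} resembles the pairing of eigenvalues in the efficiency bound for least squares \cite{BW}. The inequalities we need are proved below.

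\section{Preliminaries}

All alphabets are finite and all marginals are strictly positive. We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\preceq$ for the semidefinite order, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. Projections are orthogonal. The Courant--Fischer theorem, Cauchy interlacing and Ky Fan's maximum principle are used as in \cite[Chapter~4]{HJ}.

For a random variable $Z$, let $\cI_Z$ be the orthogonal complement of the unit vector $\sqrt{P_Z}$. An \emph{$\epsilon$-attribute} $W$ of $Z$ has conditional distributions
\[
P_{Z|W}(z|w)=P_Z(z)+\epsilon\sqrt{P_Z(z)}\,\phi_w(z),
\]
where $\phi_w\in\cI_Z$, $\|\phi_w\|\le1$ and $\sum_wP_W(w)\phi_w=0$. The vectors $\phi_w$ are the columns of the \emph{information matrix} $\Phi^{Z|W}$. Features $h=(h_1,\dots,h_k)$ of $Z$ are \emph{normalized} if the feature vectors $\sqrt{P_Z}\,h_i$ are orthonormal and lie in $\cI_Z$. We denote the projection onto their span by $\Pi_h$.

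The \emph{canonical dependence matrix} $\tilde B_{X,Z}$ has $(z,x)$ entry
\[
\frac{P_{X,Z}(x,z)-P_X(x)P_Z(z)}{\sqrt{P_X(x)P_Z(z)}}.
\]
We regard it as a contraction from $\cI_X$ to $\cI_Z$. Conversely, a linear map $B:\cI_X\to\cI_Z$, extended by $B\sqrt{P_X}=0$, is the canonical dependence matrix of a distribution with the given marginals whenever $\sqrt{P_Z}\sqrt{P_X}^{\T}+B$ has nonnegative entries. For a Markov chain $W\leftrightarrow X\leftrightarrow Z$, summing over $x$ gives
\begin{equation}\label{eq:chain}
\Phi^{Z|W}=\tilde B_{X,Z}\Phi^{X|W},\qquad \tilde B_{W,Z}=\tilde B_{X,Z}\tilde B_{X,W}^{\T}.
\end{equation}

\section{Problem Setup}

We work in the model of \cite{TH}. In the chain $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$, the variables $U$ and $V$ are $\epsilon$-attributes of $X$ and $Y$. Only $\hat X\in\mathcal X$ and $\hat Y\in\mathcal Y$ are observed, and they are obtained from $X$ and $Y$ through independent channels. We state everything for $U$. The statements for $V$ follow by exchanging the two sides, and they concern the same SVD features.

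Let $m=|\mathcal U|\ge2$, $d=|\mathcal X|-1$, $K_{XY}=\min\{|\mathcal X|,|\mathcal Y|\}$ and $1\le k\le K_{XY}-1$. The configuration $(P_U,\Phi^{X|U})$ is drawn from an ensemble that stays fixed as $\epsilon\to0$. Put
\[
\hat B=\tilde B_{\hat X,\hat Y},\qquad N=\tilde B_{X,\hat X},\qquad C=\tilde B_{X,\hat Y}.
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\hat B$, continued by zeros, and assume $\sigma_k>0$. The \emph{SVD features} $f_*$ and $g_*$ have as feature vectors the first $k$ right and left singular vectors of $\hat B$, respectively.

We assume that $N:\cI_X\to\cI_{\hat X}$ is invertible, with extreme singular values $s_-\le s_+$, and call $\nu=s_+^2/s_-^2$ the \emph{noise ratio}. The channel from $Y$ to $\hat Y$ is arbitrary. By \eqref{eq:chain}, we have the exact identity
\begin{equation}\label{eq:C}
C=\hat BN^{-\T}.
\end{equation}

Given normalized features $f$ of $\hat X$ and $g$ of $\hat Y$, let $\hat S$ and $\hat T$ be their averages over $n$ samples that are i.i.d.\ given $U$. We decide for the value of $U$ whose conditional mean is nearest to the statistic, and count ties as errors. For two values, this is the threshold rule behind the exponent formula of \cite{XHZW}, the formula also used in \cite[Lemma~4]{TH}. With $p_e$ the error probability, the average exponents $\bar E^{U|\hat S}(f)$ and $\bar E^{U|\hat T}(g)$ are the limits of $-\E[\log p_e]/n$, the expectation being over the ensemble. Define
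\[
E^{U|\hat T}(g)=\lim_{\epsilon\to0}\frac{8}{\epsilon^2}\bar E^{U|\hat T}(g),\qquad
\eff^{U|\hat T}(g)=\frac{E^{U|\hat T}(g)}{\max_{g'}E^{U|\hat T}(g')},
\]
where $g'$ ranges over all $k$ normalized features. Define $E^{U|\hat S}$ and $\eff^{U|\hat S}$ in the same way. All these limits exist by Lemma~\ref{lem:exponent}.

In \cite{TH}, a random matrix $\Phi$ is called \emph{$\delta_0$-spherically symmetric} if
\begin{equation}\label{eq:TH}
\big|\E[(x^{\T}Q_1^{\T}\Phi Q_2y)^2]-\E[(x^{\T}\Phi y)^2]\big|\le\delta_0
\end{equation}
for all unit vectors $x,y$ and all orthogonal $Q_1,Q_2$. The part of \cite[Theorem~3]{TH} that concerns $U$ reads as follows.

\begin{theorem}[Tang and Han 2026]\label{thm:TH}
Let the two channels have transition matrices $I+\eta_1T_1$ and $I+\eta_2T_2$, and let $\Phi^{X|U}$, $\Phi^{Y|V}$ be $\delta_0$-spherically symmetric. Then, as $\epsilon\to0$,
\[
\big(\bar E^{U|\hat S}(f),\bar E^{U|\hat T}(g)\big)\le C_U\epsilon^2\Big(k,\sum_{i=1}^k\sigma_i^2\Big)+\mathrm O\Big(\epsilon^2\max_{i=1,2}\{\delta_0+\eta_i+\delta_0\eta_i\}\Big),
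\]
with equality for the SVD features. Here $C_U=\E\|\Phi^{\hat X|U}\|_{\mathrm F}^2/(4m|\mathcal X|)$.
\end{theorem}

\section{Minimax Feature Selection Framework}

We first explain why a sharp theorem cannot be based on \eqref{eq:TH}. Under that condition, the leading term of Theorem~\ref{thm:TH} is absorbed by the residual.

\begin{lemma}\label{lem:degenerate}
If $\Phi^{X|U}$ is $\delta_0$-spherically symmetric, then $C_U\le\delta_0/4$.
\end{lemma}

\begin{IEEEproof}
In \eqref{eq:TH}, take $x=e_i$, $y=e_j$, $Q_2=I$ and $Q_1e_i=\sqrt{P_X}$. The first expectation vanishes, so each entry of $\Phi^{X|U}$ has second moment at most $\delta_0$. Finally, $\Phi^{\hat X|U}=N\Phi^{X|U}$ and $\|N\|\le1$.
\end{IEEEproof}

The obvious remedy is to admit only rotations that respect the linear constraints on an information matrix. With three attribute values, however, the conclusion then fails.

\begin{example}\label{ex:ternary}
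Let $U,X,Y$ be uniform on three letters, with no noise. Let
\[
\hat B=\tfrac12aa^{\T}+\tfrac14bb^{\T},\qquad a=(1,1,-2)^{\T}/\sqrt6,\qquad b=(1,-1,0)^{\T}/\sqrt2,
\]
and $\phi_u=e_{\pi(u)}-\mathbf1/3$ for a uniformly random permutation $\pi$. Then \eqref{eq:TH} holds with $\delta_0=0$ for all $Q_1,Q_2$ fixing $\mathbf1$, but $\eff^{U|\hat T}(g_*)=0$ for $k=1$.
\end{example}

\begin{IEEEproof}
Averaging over $\pi$ gives $\E[(x^{\T}\Phi y)^2]=\|\bar x\|^2\|\bar y\|^2/2$, where the bar denotes projection onto $\mathbf1^\perp$. This proves the invariance. Since $a^{\T}(e_1-e_2)=0$, two values of $U$ give $g_*$ the same mean, so its exponent is zero. By Lemma~\ref{lem:exponent} below, the feature vector $b$ has $E^{U|\hat T}=1/32$.
\end{IEEEproof}

The difficulty is that the least distinguishable pair depends on the configuration, whereas \cite[Lemma~5]{TH} applies to a fixed pair. We therefore impose symmetry on the least distinguishable pair itself. For a bounded random matrix $\Phi$ with columns $\phi_u\in\cI_X$, and for $M\succeq0$ on $\cI_X$, put
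\[
F_\Phi(M)=\E\Big[\min_{u\ne u'}(\phi_u-\phi_{u'})^{\T}M(\phi_u-\phi_{u'})\Big].
\]
This function is Lipschitz, positively homogeneous, superadditive and nondecreasing.

Call $\Phi_0$ a \emph{reference} if $Q\Phi_0$ has the law of $\Phi_0$ for every orthogonal map $Q$ of $\cI_X$, and its columns are distinct with positive probability. Then $F_0=F_{\Phi_0}$ depends only on eigenvalues. For matrices of rank at most $k$ we write it as $F_0[\lambda_1,\dots,\lambda_k]$, and we set $\alpha=F_0[1,0,\dots,0]$. Distinct points almost surely have distinct projections on a uniformly random line, so $\alpha>0$.

\begin{definition}[Pair symmetry]\label{def:pair}
Let $0\le\delta<1$. The matrix $\Phi$ is \emph{$\delta$-pair-symmetric} if, for some reference, the difference $G=F_\Phi-F_0$ satisfies
\begin{equation}\label{eq:pair}
|G(M)-G(M')|\le\delta\alpha\|M-M'\|_*
\end{equation}
for all $M,M'\succeq0$ of rank at most $k$.
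\end{definition}

The condition can be checked through second moments. Let $\Delta_M$ be the difference $\phi_u-\phi_{u'}$ that attains the minimum in $F_\Phi(M)$, with ties broken in a fixed order, and let $\Sigma_\Phi(M)=\E[\Delta_M\Delta_M^{\T}]$.

\begin{lemma}\label{lem:check}
Each of the following implies that $\Phi$ is $\delta$-pair-symmetric.
\begin{enumerate}[label=(\arabic*)]
\item For some reference, $\|\Sigma_\Phi(M)-\Sigma_{\Phi_0}(M)\|\le\delta\alpha$ for all $M\succ0$.
\item The law of $\Phi$ is within total variation distance $\delta\alpha/4$ of the law of a reference, both having $m$ columns of norm at most one.
\item $m=2$ and, for some $\alpha>0$, the eigenvalues of $\Sigma=\E[(\phi_1-\phi_2)(\phi_1-\phi_2)^{\T}]$ on $\cI_X$ lie in $[(1-\delta)\alpha,(1+\delta)\alpha]$.
\end{enumerate}
For $m=2$, condition (3) is also necessary.
\end{lemma}

\begin{IEEEproof}
For $M,M'\succ0$, let $M_t=M+t(M'-M)$. We have $F_\Phi(M_s)\le\tr(M_s\Sigma_\Phi(M_t))$, with equality at $s=t$. Hence the Lipschitz function $t\mapsto F_\Phi(M_t)$ has derivative $\tr((M'-M)\Sigma_\Phi(M_t))$ almost everywhere, and the same holds for $\Phi_0$. Under (1), integration gives \eqref{eq:pair} for positive definite matrices, and continuity gives it for semidefinite ones.

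Condition (2) implies (1), since $0\le(x^{\T}\Delta_M)^2\le4$ for unit $x$.

For $m=2$ we have $F_\Phi(M)=\tr(\Sigma M)$. The reference with columns $\pm\sqrt{\alpha d}\,w/2$, where $w$ is uniform on the unit sphere of $\cI_X$, has $F_0(M)=\alpha\tr M$. Thus (3) is sufficient. Necessity follows from \eqref{eq:pair} with $M=xx^{\T}$ and $M'=0$.
\end{IEEEproof}

For binary attributes, then, pair symmetry asks for no more than the second-moment condition of \cite{TH}. Indeed, \eqref{eq:TH} with $Q_2=I$ and $Q_1$ fixing $\sqrt{P_X}$ already confines the eigenvalues of $\Sigma$ to an interval $[\alpha-\delta_0,\alpha+\delta_0]$. This is (3) with $\delta=\delta_0/\alpha$, provided $\delta_0<\alpha$.

Two constants describe the efficiency. For $\kappa\ge1$ and $0\le\rho\le1$, let
\begin{equation}\label{eq:Gamma}
\Gamma(\kappa,\rho)=
\begin{cases}
1-\dfrac{(\kappa-1)^2}{4\kappa}\,\dfrac{\rho}{1-\rho},&\rho<\dfrac2{\kappa+1},\\[3mm]
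\dfrac1{\kappa\rho},&\rho\ge\dfrac2{\kappa+1}.
\end{cases}
\end{equation}
For $0<c\le1$, let $\omega_c(0)=c-1$ and, for $\rho>0$,
\begin{equation}\label{eq:omega}
\omega_c(\rho)=\max_{0\le t\le c}\frac{q_\rho(t)-(1-c)}{1-(1-\rho)t},\qquad q_\rho(t)=\rho t\big(\kappa-1-\kappa(1-\rho)t\big).
\end{equation}
Let $\Gamma_\sigma(\kappa)$ be the root $c\in(0,1]$ of
\begin{equation}\label{eq:Gsigma}
\sum_{j=1}^k\sigma_{k+1-j}^2\,\omega_c(\rho_j)=0,\qquad \rho_j=\frac{\sigma_{k+j}^2}{\sigma_{k+1-j}^2}.
\end{equation}
The root exists and is unique by Lemma~\ref{lem:plane}. Note that $\rho_1=\sigma_{k+1}^2/\sigma_k^2$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Phi^{X|U}$ be $\delta$-pair-symmetric, and put
\[
\kappa=\nu\,\frac{1+\delta}{1-\delta}.
\]
\begin{enumerate}[label=(\arabic*)]
\item All normalized features satisfy
\[
\big(E^{U|\hat S}(f),E^{U|\hat T}(g)\big)\le(1+\delta)\big(s_+^2F_0[1,\dots,1],\ s_-^{-2}F_0[\sigma_1^2,\dots,\sigma_k^2]\big),
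\]
and the SVD features attain at least $1/\kappa$ times these bounds. In particular, $\eff^{U|\hat S}(f_*)\ge1/\kappa$.
\item For every $m\ge2$,
\begin{equation}\label{eq:main}
\eff^{U|\hat T}(g_*)\ge\min\{\Gamma_\sigma(\kappa),\Gamma(\nu,\rho_1)\}\ge\Gamma(\kappa,\rho_1).
\end{equation}
In particular, if $\sigma_k>\sigma_{k+1}$, then
\begin{equation}\label{eq:quadratic}
1-\eff^{U|\hat T}(g_*)\le\frac{(\kappa-1)^2}{4\kappa}\cdot\frac{\sigma_{k+1}^2}{\sigma_k^2-\sigma_{k+1}^2}.
\end{equation}
\item If $m=2$ or $\nu=1$, then $\eff^{U|\hat T}(g_*)\ge\Gamma_\sigma(\kappa)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:order}
Suppose that the symbol error probabilities of $X\to\hat X$ are at most $\eta<1/2$ in both directions. Then $\nu\le(1-2\eta)^{-2}$ by Lemma~\ref{lem:noise}, and the first factor in \eqref{eq:quadratic} is at most $(1+\mathrm o(1))(\delta+2\eta)^2$ as $\delta,\eta\to0$. For the channel of Theorem~\ref{thm:TH} we have $\eta=\mathrm O(\eta_1)$, so the first-order loss is replaced by its square, and $\eta_2$ enters only through the observed spectrum. For instance, if $\delta=0.1$, $\eta=0.05$ and $\sigma_{k+1}=\sigma_k/2$, then \eqref{eq:quadratic} bounds the loss by $1.5\%$, while the first-order estimate in part (1) gives $34\%$. By Lemma~\ref{lem:exponent}, the efficiency bounds also hold at finite $\epsilon\le\sqrt p/10$ with an additional factor $e^{-12\epsilon/\sqrt p}$, where $p$ is the smallest marginal probability of $\hat X$ and $\hat Y$.
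\end{remark}

\begin{remark}
For $m=2$ we may take $F_0=\alpha\tr$. Part (1) then has the form of Theorem~\ref{thm:TH}, with a relative error in place of the residual. For $m\ge3$, the function $F_0$ need not be linear. If the triangle of Example~\ref{ex:ternary} is rotated uniformly, then $F_0[1,1]=2$, whereas $F_0[1,0]=\frac{12}\pi\int_0^{\pi/6}\sin^2t\,dt=1-\frac{3\sqrt3}{2\pi}$.
\end{remark}

The next theorem limits what any features chosen from $P_{\hat X,\hat Y}$ can guarantee.

\begin{theorem}\label{thm:converse}
Fix $P_{\hat X,\hat Y}$, $k$, $m\ge2$, $0\le\delta<1$ and $\nu\ge1$, and let $\kappa=\nu(1+\delta)/(1-\delta)$. With $p$ as in Remark~\ref{rem:order}, assume
\begin{equation}\label{eq:room}
\sigma_1(\sqrt\nu-1)\Big(1+\frac1p\Big)\le\min_{x,y}\frac{P_{\hat X,\hat Y}(x,y)}{\sqrt{P_{\hat X}(x)P_{\hat Y}(y)}}.
\end{equation}
Let $\mathcal M$ be the class of models with this observed distribution, noise ratio at most $\nu$, and a $\delta$-pair-symmetric attribute with $m$ values. For every normalized $g$, some model in $\mathcal M$ has $\eff^{U|\hat T}(g)\le\Gamma_\sigma(\kappa)$. Consequently, if $m=2$, or $\nu=1$, or $\rho_1=\dots=\rho_k$, then
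\begin{equation}\label{eq:minimax}
\max_g\min_{\mathcal M}\eff^{U|\hat T}(g)=\Gamma_\sigma(\kappa),
\end{equation}
and $g_*$ attains the maximum. If $d\ge2k$, then for every $m$ we also have $\max_f\min_{\mathcal M}\eff^{U|\hat S}(f)=1/\kappa$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:room} always holds for $\nu=1$. It holds for $\nu$ near one if $P_{\hat X,\hat Y}$ is strictly positive, and for any $\nu$ once $\hat B$ is multiplied by a small constant, which leaves $\Gamma_\sigma$ unchanged. When all $\rho_j$ are equal, $\Gamma_\sigma(\kappa)=\Gamma(\kappa,\rho_1)$. Hence the last member of \eqref{eq:main} is the best possible bound in terms of $\delta,\nu,\rho_1$, for every $k$ and $m$.

The quadratic order is also exact for each fixed spectrum with $\sigma_k>\sigma_{k+1}>0$. As $\kappa\to1$,
\[
1-\Gamma_\sigma(\kappa)=\frac{(\kappa-1)^2}{4\sum_{i\le k}\sigma_i^2}\sum_{j=1}^k\frac{\sigma_{k+1-j}^2\sigma_{k+j}^2}{\sigma_{k+1-j}^2-\sigma_{k+j}^2}+\mathrm O\big((\kappa-1)^3\big).
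\]
To see this, note that the root satisfies $1-c\le1-\Gamma(\kappa,\rho_1)=\mathrm O((\kappa-1)^2)$. Comparison with $t=0$ shows that a maximizer in \eqref{eq:omega} has $q_\rho(t)\ge0$, hence $t=\mathrm O(\kappa-1)$. Thus $\omega_c(\rho_j)=\max_tq_{\rho_j}(t)-(1-c)+\mathrm O((\kappa-1)^3)$, which we substitute in \eqref{eq:Gsigma}.
\end{remark}

At $\delta=0$, our hypothesis cannot be weakened.

\begin{theorem}\label{thm:iff}
Assume there is no noise and $k\le K_{XY}-2$. Fix $P_X$, $P_Y$ and an ensemble in which the columns of $\Phi^{X|U}$ are distinct with positive probability. Then $g_*$ maximizes $E^{U|\hat T}$ for every $P_{X,Y}$ with these marginals and with $\sigma_k>\sigma_{k+1}$ if and only if $\Phi^{X|U}$ is $0$-pair-symmetric.
\end{theorem}

The proofs rest on several lemmas. The first is a uniform, multiplicative version of \cite[Lemma~4.12]{HMWZ}. From now on, $F=F_{\Phi^{X|U}}$.

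\begin{lemma}\label{lem:exponent}
Let $Z$ be $\hat X$ or $\hat Y$, let $h$ be normalized features of $Z$, and let $\theta=\epsilon/\sqrt p\le1/10$. The average exponent for inferring $U$ exists and lies within a factor $e^{\pm6\theta}$ of $\frac{\epsilon^2}8F(\tilde B_{X,Z}^{\T}\Pi_h\tilde B_{X,Z})$. In particular,
\[
E^{U|\hat S}(f)=F(N^{\T}\Pi_fN),\qquad E^{U|\hat T}(g)=F(C^{\T}\Pi_gC).
\]
\end{lemma}

\begin{IEEEproof}
Fix a configuration and $u\ne u'$. Let $\mu_u=\E[h(Z)\mid U=u]$ and
\[
r=\|\mu_{u'}-\mu_u\|=\epsilon\|\Pi_h\tilde B_{X,Z}(\phi_{u'}-\phi_u)\|\le2\epsilon.
\]
Given $U=u$, consider the event that the statistic is at least as close to $\mu_{u'}$ as to $\mu_u$. If $r=0$, this event is certain. Otherwise put $\zeta=\langle\mu_{u'}-\mu_u,h\rangle/r$. The event says that the sample mean of $\zeta$ exceeds its expectation by at least $r/2$. By Cram\'er's theorem \cite{DZ}, its exponent is $\sup_{t\ge0}\{tr/2-\Lambda(t)\}$, where $\Lambda$ is the log moment generating function of the centered variable $\zeta$ under $P_{Z|U=u}$.

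Under $P_Z$, the variable $\zeta$ has mean zero and variance one, so $|\zeta|\le p^{-1/2}$. The second derivative $\Lambda''(t)$ is the variance of $\zeta$ under an exponentially tilted law. For $0\le t\le2\epsilon$, the density of this law with respect to $P_Z$ lies between $(1-\theta)e^{-4\theta}$ and $(1+\theta)e^{4\theta}$. Since a variance equals $\min_b\E(\zeta-b)^2$, we get $e^{-6\theta}\le\Lambda''(t)\le e^{6\theta}$. In particular, $\Lambda'(2\epsilon)>\epsilon\ge r/2$. So the supremum is attained in $[0,2\epsilon]$, and it lies within a factor $e^{\pm6\theta}$ of $r^2/8$.

The exponent of $p_e$ is the minimum of these exponents over $(u,u')$. Moreover, $\Lambda'(2\epsilon)>r/2$ shows that, for each $u$, some constant sample sequence causes an error. Hence $p_e\ge(p/2)^n$, and bounded convergence allows us to average over the ensemble.
\end{IEEEproof}

The noise ratio is controlled by the symbol error probabilities alone.

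\begin{lemma}\label{lem:noise}
If $\Pr(\hat X\ne x\mid X=x)\le\eta$ and $\Pr(X\ne x\mid\hat X=x)\le\eta$ for all $x$, where $\eta<1/2$, then $\nu\le(1-2\eta)^{-2}$.
\end{lemma}

\begin{IEEEproof}
On $\cI_X$, the map $N$ agrees with the matrix whose entries are $P_{X,\hat X}(x,\hat x)/\sqrt{P_X(x)P_{\hat X}(\hat x)}$. The diagonal entries of this matrix are at least $1-\eta$. Its off-diagonal part has norm at most $\eta$, because the Cauchy--Schwarz inequality gives
\[
\sum_{x\ne\hat x}P_{X,\hat X}(x,\hat x)\frac{|a_x|}{\sqrt{P_X(x)}}\frac{|b_{\hat x}|}{\sqrt{P_{\hat X}(\hat x)}}\le\eta\|a\|\|b\|.
\]
Thus $s_-\ge1-2\eta$, while $s_+\le1$.
\end{IEEEproof}

The constants $\Gamma$ and $\Gamma_\sigma$ come from a problem in the plane. For $a,b\ge0$ and $0<c\le1$, define
\begin{equation}\label{eq:L}
L_c(a,b)=\max\big\{c(ax_1^2+bx_2^2)-a\Sigma_{11}:\ I_2\preceq\Sigma\preceq\kappa I_2,\ xx^{\T}\preceq\Sigma\big\}.
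\end{equation}
This is a maximum of linear forms $\beta b-\gamma a$ with $\beta=cx_2^2\ge0$ and $\gamma=\Sigma_{11}-cx_1^2\ge0$. So $L_c$ is positively homogeneous, nonincreasing in $a$, and nondecreasing in $b$ and $\kappa$.

\begin{lemma}\label{lem:plane}
Let $a>0$ and $0\le b\le a$.
\begin{enumerate}[label=(\arabic*)]
\item If $\diag(a,b)\preceq H\preceq\kappa\diag(a,b)$, then $c\lambda_1(H)-H_{11}\le L_c(a,b)$.
\item $L_c(a,b)=a\,\omega_c(b/a)$, and this vanishes exactly at $c=\Gamma(\kappa,b/a)$.
\item Equation \eqref{eq:Gsigma} has a unique root, and $\Gamma_\sigma(\kappa)\ge\Gamma(\kappa,\rho_1)$. Both constants are nonincreasing in $\kappa$. For all $\rho<1$, we have $1-\Gamma(\kappa,\rho)\le\frac{(\kappa-1)^2}{4\kappa}\frac\rho{1-\rho}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $D=\diag(\sqrt a,\sqrt b)$. The constraint $xx^{\T}\preceq\Sigma$ means $\|\Sigma^{-1/2}x\|\le1$. Maximizing over $x$ therefore gives
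\begin{equation}\label{eq:L2}
L_c(a,b)=\max_{I\preceq\Sigma\preceq\kappa I}\{c\lambda_1(D\Sigma D)-a\Sigma_{11}\}.
\end{equation}
Every $H$ in (1) has the form $D\Sigma D$, which proves (1). Formula \eqref{eq:L2} also shows that $L_c$ is continuous and strictly increasing in $c$, negative for small $c$, and nonnegative at $c=1$. For $b=0$ it gives $L_c=(c-1)a$, as required.

By homogeneity, it remains to treat $a=1$ and $b=\rho>0$. For a unit vector $z$, put $A=D(czz^{\T}-e_1e_1^{\T})D$, so that $L_c=\max_z\max_\Sigma\tr(\Sigma A)$. We have
\[
\tr A=c-1-c(1-\rho)z_2^2,\qquad\det A=-c\rho z_2^2.
\]
Write the eigenvalues of $A$ as $\rho t\ge0\ge-y$. Then $\max_\Sigma\tr(\Sigma A)=\kappa\rho t-y$, and the two identities become
\[
ty=cz_2^2,\qquad y\big(1-(1-\rho)t\big)=1-c+\rho t.
\]
The second identity forces $1-(1-\rho)t>0$ and makes $y$ an increasing function of $t$, equal to $1$ at $t=c$. The first then gives $t\le c$. As $z_2^2$ goes from $0$ to $1$, the parameter $t$ moves continuously from $0$ to $c$. Substituting for $y$ in $\kappa\rho t-y$ gives \eqref{eq:omega}.

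It follows that $\omega_c(\rho)=0$ if and only if $\max_{[0,c]}q_\rho=1-c$. For $\rho=1$, this gives $c=1/\kappa$. For $\rho<1$, the concave function $q_\rho$ peaks at
\[
t_0=\frac{\kappa-1}{2\kappa(1-\rho)},\qquad q_\rho(t_0)=\frac{(\kappa-1)^2}{4\kappa}\frac\rho{1-\rho}.
\]
If $\rho<2/(\kappa+1)$, then $t_0\le\frac{\kappa+1}{2\kappa}\le1-q_\rho(t_0)$, so the root is $1-q_\rho(t_0)$. Otherwise $c=1/(\kappa\rho)$ satisfies $c\le\frac{\kappa+1}{2\kappa}\le t_0$ and $q_\rho(c)=1-c$, so it is the root. This proves (2). In both cases $1-c\le q_\rho(t_0)$.

Finally, the left side of \eqref{eq:Gsigma} equals $\sum_jL_c(\sigma_{k+1-j}^2,\sigma_{k+j}^2)$. The rest of (3) follows from the monotonicity properties of $L_c$ and from $\rho_j\le\rho_1$.
\end{IEEEproof}

The next lemma passes from the plane to any dimension without loss.

\begin{lemma}\label{lem:matrix}
Let $S=\hat B\hat B^{\T}$ and $\Pi_*=\Pi_{g_*}$, and suppose $tS\preceq H\preceq\kappa tS$ for some $t>0$. Then
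\begin{enumerate}[label=(\arabic*)]
\item $\lambda_i(\Pi_*H\Pi_*)\ge\Gamma(\kappa,\rho_1)\lambda_i(H)$ for $1\le i\le k$;
\item $\tr(\Pi_*H)\ge\Gamma_\sigma(\kappa)\tr(\Pi H)$ for every projection $\Pi$ of rank $k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take $t=1$, and extend all matrices by zeros so that $\dim\ker\Pi_*\ge k$. Let $u\in\operatorname{ran}\Pi_*$ and $v\in\ker\Pi_*$ be unit vectors. The compression of $S$ to their span is $\diag(a,b)$, where $a=u^{\T}Su\ge\sigma_k^2$ and $b=v^{\T}Sv\le\sigma_{k+1}^2$. By Lemma~\ref{lem:plane}(1), every unit vector $z$ in this span satisfies
\begin{equation}\label{eq:compress}
c\,z^{\T}Hz-u^{\T}Hu\le L_c(a,b).
\end{equation}

(1) Let $\mu=\lambda_i(\Pi_*H\Pi_*)$. The range of $\Pi_*$ contains a subspace $\mathcal V$ of dimension $k-i+1$ on which the Rayleigh quotient of $H$ is at most $\mu$. The space $\mathcal V\oplus\ker\Pi_*$ has codimension $i-1$, so it contains a unit vector $z$ with $z^{\T}Hz\ge\lambda_i(H)$. Apply \eqref{eq:compress} to this $z$, with $u\in\mathcal V$ and $c=\Gamma(\kappa,\rho_1)$. We obtain $c\lambda_i(H)-\mu\le L_c(\sigma_k^2,\sigma_{k+1}^2)=0$.

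(2) Let $c=\Gamma_\sigma(\kappa)$. Choose an orthonormal basis $z_1,\dots,z_k$ of $\operatorname{ran}\Pi$ that diagonalizes $\Pi\Pi_*\Pi$. The vectors $\Pi_*z_j$ are mutually orthogonal, and so are the vectors $(I-\Pi_*)z_j$. Hence there are an orthonormal basis $(u_j)$ of $\operatorname{ran}\Pi_*$ and orthonormal vectors $v_j\in\ker\Pi_*$ such that $z_j\in\operatorname{span}(u_j,v_j)$. With $a_j=u_j^{\T}Su_j$ and $b_j=v_j^{\T}Sv_j$, summing \eqref{eq:compress} gives
\[
c\tr(\Pi H)-\tr(\Pi_*H)\le\sum_jL_c(a_j,b_j).
\]
Order the indices so that $r_j=b_j/a_j$ is nonincreasing. For each $j$, choose a form $\beta_jb-\gamma_ja$ in \eqref{eq:L} that is maximal at $(a_j,b_j)$, using the same form for equal ratios. If $r_i>r_j$, maximality gives
\[
(\beta_i-\beta_j)r_j\le\gamma_i-\gamma_j\le(\beta_i-\beta_j)r_i.
\]
So both nonnegative sequences $(\beta_j)$ and $(\gamma_j)$ are nonincreasing. By Ky Fan's principle, for every $l\le k$,
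\[
\sum_{j\le l}b_j\le\sum_{j\le l}\sigma_{k+j}^2,\qquad\sum_{j\le l}a_j\ge\sum_{j\le l}\sigma_{k+1-j}^2.
\]
Summation by parts now yields
\[
\sum_jL_c(a_j,b_j)\le\sum_j(\beta_j\sigma_{k+j}^2-\gamma_j\sigma_{k+1-j}^2)\le\sum_jL_c(\sigma_{k+1-j}^2,\sigma_{k+j}^2)=0,
\]
which proves (2).
\end{IEEEproof}

No other projection has a better guarantee than $\Pi_*$.

\begin{lemma}\label{lem:adversary}
For every projection $\Pi$ of rank $k$ on $\cI_{\hat Y}$, there are a projection $\Pi'$ of rank $k$ on $\cI_{\hat Y}$ and a projection $J$ on $\cI_{\hat X}$ such that $H=\hat B(I+(\kappa-1)J)\hat B^{\T}$ satisfies $\tr(\Pi H)\le\Gamma_\sigma(\kappa)\tr(\Pi'H)$.
\end{lemma}

\begin{IEEEproof}
Let $c=\Gamma_\sigma(\kappa)$, $W=\hat B^{\T}\hat B$ and $M=\hat B^{\T}\Pi\hat B\preceq W$. Write $M=\sum_{j\le k}a_ju_ju_j^{\T}$ with orthonormal $u_j$ and $0\le a_1\le\dots\le a_k$. Then $a_j\le\sigma_{k+1-j}^2$ and $u_j^{\T}Wu_j\ge a_j$. Let $v_1,\dots,v_{d-k}$ be an orthonormal eigenbasis for the compression of $W$ to $\{u_1,\dots,u_k\}^\perp$, with eigenvalues $b_1\ge b_2\ge\cdots$. By interlacing, $b_j\ge\sigma_{k+j}^2$.

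For $j\le\min\{k,d-k\}$, take a maximizer $(\Sigma_j,x_j)$ for $L_c(\sigma_{k+1-j}^2,\sigma_{k+j}^2)$, with linear form $\beta_jb-\gamma_ja$, and place it in the plane with basis $(u_j,v_j)$. Choose the sign of $v_j$ so that the cross term in $x_j^{\T}Wx_j$ is nonnegative. Then
\[
c\,x_j^{\T}Wx_j-a_j\,u_j^{\T}\Sigma_ju_j\ge\beta_jb_j-\gamma_ja_j\ge L_c(\sigma_{k+1-j}^2,\sigma_{k+j}^2).
\]
For $d-k<j\le k$ we have $\sigma_{k+j}=0$, and we take $x_j=u_j$ and $\Sigma_j=1$ on the line through $u_j$. The left side is then at least $(c-1)a_j\ge L_c(\sigma_{k+1-j}^2,0)$.

Let $\Sigma$ be the direct sum of the $\Sigma_j$ and the identity on the remaining directions. Then $I\preceq\Sigma\preceq\kappa I$ and $\Sigma\succeq\sum_jx_jx_j^{\T}$. Choose $\Pi'$ with all $\hat Bx_j$ in its range, so that $\tr(\Pi'\hat B\Sigma\hat B^{\T})\ge\sum_jx_j^{\T}Wx_j$. Summing over $j$ and using \eqref{eq:Gsigma}, we get $\tr(\Sigma A)\ge0$ for $A=\hat B^{\T}(c\Pi'-\Pi)\hat B$. Among matrices between $I$ and $\kappa I$, this trace is largest at $I+(\kappa-1)J$, where $J$ is the projection onto the positive eigenspaces of $A$. This $J$ has the required property.
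\end{IEEEproof}

The last lemma reduces the nonlinear function $F_0$ to a trace.

\begin{lemma}\label{lem:linearize}
If $M,M'\succeq0$ and $\lambda_i(M')\le\lambda_i(M)$ for all $i$, then $F_0(M)-F_0(M')\ge\alpha\tr(M-M')$.
\end{lemma}

\begin{IEEEproof}
By invariance, we may take both matrices diagonal with ordered entries. Then $M$ is the sum of $M'$ and the matrices $(\lambda_i(M)-\lambda_i(M'))e_ie_i^{\T}$. Apply superadditivity, homogeneity and $F_0(e_ie_i^{\T})=\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $g$, and put $M=C^{\T}\Pi_gC$ and $M_*=C^{\T}\Pi_*C$. By Lemma~\ref{lem:exponent}, the exponents of $g$ and $g_*$ are $F(M)$ and $F(M_*)$. The nonzero eigenvalues of $M$ are those of $\Pi_gCC^{\T}\Pi_g$, and similarly for $M_*$. By \eqref{eq:C},
\begin{equation}\label{eq:sandwich}
s_+^{-2}S\preceq CC^{\T}\preceq s_-^{-2}S.
\end{equation}

(1) For $A\succeq0$ of rank at most $k$, inequality \eqref{eq:pair} and Lemma~\ref{lem:linearize}, both with $M'=0$, give $|G(A)|\le\delta\alpha\tr A\le\delta F_0(A)$. The $k$ nonzero eigenvalues of $N^{\T}\Pi_fN$ lie in $[s_-^2,s_+^2]$. By \eqref{eq:sandwich} and interlacing, $\lambda_i(M)\le s_-^{-2}\sigma_i^2$ and $\lambda_i(M_*)\ge s_+^{-2}\sigma_i^2$ for $i\le k$. The claim follows because $F_0$ is homogeneous and nondecreasing in each eigenvalue.

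(2) Let $c=\min\{\Gamma_\sigma(\kappa),\Gamma(\nu,\rho_1)\}$. Apply Lemma~\ref{lem:matrix}(1) to $CC^{\T}$, with $\nu$ in place of $\kappa$. Together with interlacing, it gives
\[
\lambda_i(cM)\le\Gamma(\nu,\rho_1)\lambda_i(CC^{\T})\le\lambda_i(M_*),\qquad i\le k.
\]
The remaining eigenvalues of $cM$ and $M_*$ vanish. Put $\Sigma=I+\delta\operatorname{sgn}(cM-M_*)$ and $H=C\Sigma C^{\T}$. Then
\begin{align}
cF(M)-F(M_*)&=F_0(cM)-F_0(M_*)+G(cM)-G(M_*)\notag\\
&\le\alpha\tr(cM-M_*)+\delta\alpha\|cM-M_*\|_*\label{eq:s1}\\
&=\alpha\big(c\tr(\Pi_gH)-\tr(\Pi_*H)\big)\label{eq:s2}\\
&\le0.\label{eq:s3}
\end{align}
Here \eqref{eq:s1} uses Lemma~\ref{lem:linearize} and \eqref{eq:pair}, and \eqref{eq:s2} uses the definition of $\Sigma$. For \eqref{eq:s3}, note that \eqref{eq:sandwich} gives
\begin{equation}\label{eq:H}
(1-\delta)s_+^{-2}S\preceq H\preceq(1+\delta)s_-^{-2}S.
\end{equation}
The ratio of the two constants is $\kappa$, so Lemma~\ref{lem:matrix}(2) applies. Since $g$ was arbitrary, the first inequality in \eqref{eq:main} follows. The second inequality and \eqref{eq:quadratic} follow from Lemma~\ref{lem:plane}(3).

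(3) If $\nu=1$, then $\Gamma(\nu,\rho_1)=1$, and (2) gives the claim. If $m=2$, then Lemma~\ref{lem:check} gives $F(A)=\alpha\tr(\Sigma A)$ for a fixed $\Sigma$ with $\|\Sigma-I\|\le\delta$. Thus $E^{U|\hat T}(g)=\alpha\tr(\Pi_gH)$, where $H=C\Sigma C^{\T}$ satisfies \eqref{eq:H}. Lemma~\ref{lem:matrix}(2) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
We build a model from a projection $J$ on $\cI_{\hat X}$ and a symmetric matrix $\Sigma$ with $\|\Sigma-I\|\le\delta$. Let $P_X=P_{\hat X}$, $Y=\hat Y$, and
\[
N=s\big(I-(1-\nu^{-1/2})J\big),\qquad s=\frac p{p+1-\nu^{-1/2}},\qquad\tilde B_{X,Y}=\hat BN^{-1}.
\]
As a matrix on $\mathbb R^{\mathcal X}$,
\[
\sqrt{P_X}\sqrt{P_X}^{\T}+N=sI+(1-s)\sqrt{P_X}\sqrt{P_X}^{\T}-s(1-\nu^{-1/2})J.
\]
Its entries are at least $(1-s)p-s(1-\nu^{-1/2})=0$. So $N$ defines a channel with noise ratio at most $\nu$. Its transition matrix is $I+\mathrm O(\nu-1)$, which is the form used in Theorem~\ref{thm:TH}. Next,
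\[
\|\hat BN^{-1}-\hat B\|\le\sigma_1(\sqrt\nu/s-1)=\sigma_1(\sqrt\nu-1)(1+1/p).
\]
By \eqref{eq:room}, the matrix $\hat BN^{-1}$ therefore defines a distribution $P_{X,Y}$. By \eqref{eq:chain}, the observed distribution is the prescribed one.

Let $U$ be uniform on $\{1,\dots,m\}$, let $w$ be uniform on the unit sphere of $\cI_X$, and put
\[
\phi_u=\frac1m\Big(u-\frac{m+1}2\Big)\Sigma^{1/2}w.
\]
These vectors sum to zero and have norm at most one. Adjacent values of $u$ always form a closest pair, so $F(A)=\alpha\tr(\Sigma A)$ with $\alpha=1/(m^2d)$. The ensemble with $\Sigma=I$ is a reference for which \eqref{eq:pair} holds. Hence the model belongs to $\mathcal M$.

Given $g$, take $J$ from Lemma~\ref{lem:adversary} with $\Pi=\Pi_g$, and let $\Sigma=(1-\delta)I+2\delta J$. Then
\[
C\Sigma C^{\T}=(1-\delta)s^{-2}\hat B\big(I+(\kappa-1)J\big)\hat B^{\T},
\]
so $\eff^{U|\hat T}(g)\le\Gamma_\sigma(\kappa)$. The matching lower bound in \eqref{eq:minimax} is Theorem~\ref{thm:main}(3) if $m=2$ or $\nu=1$. It is \eqref{eq:main} if all $\rho_j$ are equal.

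Given $f$, take $J=\Pi_f$ and $\Sigma=(1+\delta)I-2\delta J$. Then $N\Sigma N^{\T}$ equals $s^2(1-\delta)/\nu$ on the range of $\Pi_f$ and $s^2(1+\delta)$ on its complement. If $d\ge2k$, the complement contains $k$ orthonormal feature vectors, so $\eff^{U|\hat S}(f)=1/\kappa$. This matches Theorem~\ref{thm:main}(1).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency is \eqref{eq:main} with $\kappa=1$. For necessity, fix $\ell_1\ge\dots\ge\ell_k>b>0$. For an orthonormal basis $O=(o_1,\dots,o_d)$ of $\cI_X$, put $\Theta(O)=F(\sum_{j\le k}\ell_jo_jo_j^{\T})$. Choose orthonormal $y_1,\dots,y_{k+1}\in\cI_Y$. For small $t>0$,
\[
B=t\Big(\sum_{j\le k}\sqrt{\ell_j}\,y_jo_j^{\T}+\sqrt b\,y_{k+1}o_d^{\T}\Big)
\]
is a canonical dependence matrix. Its SVD feature vectors are $y_1,\dots,y_k$, with exponent $t^2\Theta(O)$.

Fix $i\le k$, and replace $y_i$ by the unit vector in the direction of $\ell_i^{-1/2}\cos\vartheta\,y_i+b^{-1/2}\sin\vartheta\,y_{k+1}$. In $t^{-2}B^{\T}\Pi_gB$, this replaces $\ell_io_io_i^{\T}$ by $\ell'o'o'^{\T}$, where
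\[
o'=\cos\vartheta\,o_i+\sin\vartheta\,o_d,\qquad\ell'=\Big(\frac{\cos^2\vartheta}{\ell_i}+\frac{\sin^2\vartheta}b\Big)^{-1}\ge\frac{\ell_i}{1+\vartheta^2\ell_i/b}.
\]
Let $R_i(\vartheta)$ be the rotation by $\vartheta$ in the coordinate plane $(i,d)$. Optimality of the SVD features, with the monotonicity and homogeneity of $F$, gives
\[
\Theta(OR_i(\vartheta))\le(1+\vartheta^2\ell_i/b)\,\Theta(O)\quad\text{for all }O\text{ and }\vartheta.
\]
Apply this $n$ times with angle $\vartheta/n$ and let $n\to\infty$. We obtain $\Theta(OR_i(\vartheta))\le\Theta(O)$, and reversing the rotation gives equality.

For $k<i<d$ the same equality is trivial, and $\Theta$ is unchanged when a basis vector changes sign. These rotations and sign changes generate the orthogonal group, so $\Theta$ is constant. By continuity, $F$ is orthogonally invariant on all $M\succeq0$ of rank at most $k$. On these matrices it therefore agrees with $F_{Q\Phi^{X|U}}$, where $Q$ is an independent, uniformly distributed orthogonal map of $\cI_X$. The matrix $Q\Phi^{X|U}$ is a reference, and \eqref{eq:pair} holds with $\delta=0$.
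\end{IEEEproof}

\section{Discussion}

The four exponents of Theorem~\ref{thm:TH} and its counterpart for $V$ respond differently to asymmetry and noise. When an attribute is inferred from its own variable, a first-order loss is unavoidable in the worst case. When it is inferred from the other variable, the SVD features lose only a second-order amount under a spectral gap, and \eqref{eq:Gamma} describes exactly how this guarantee degrades to $1/\kappa$ as the gap closes. If the channel $X\to\hat X$ is known, one can use the left singular vectors of $\hat BN^{-\T}$ instead. Theorem~\ref{thm:main} then applies with $\hat X$ replaced by $X$, that is, with $\nu=1$.

For $m\ge3$, pair symmetry is not a consequence of second-moment symmetry of the information matrix, and Example~\ref{ex:ternary} shows that some further condition is needed. One might ask only that $F_0\le F\le\tau F_0$ for some $\tau\ge1$. The proof of \eqref{eq:main}, applied to $F_0$, then gives $\eff^{U|\hat T}(g_*)\ge\Gamma(\nu,\rho_1)/\tau$. The first-order factor $1/\tau$ cannot be improved, even with a gap and without noise. To see this, let $\sigma_{k+1}>0$ have right singular vector $v$, and let $w$ be uniform on the unit sphere of $\cI_X$. Take the three columns, before centering, to be $(0,tw,2tw)$ with probability $1/\tau$ and $(0,tw,v/2)$ otherwise. Then
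\[
\frac{t^2}{\tau d}\tr M\le F(M)\le\frac{t^2}{d}\tr M.
\]
The lower value is attained by $g_*$, since $M_*v=0$. An arbitrarily small tilt of the $k$-th feature vector toward the next singular vector makes $Mv\ne0$, and so attains the upper value once $t$ is small. Closeness of $F$ to $F_0$ in value is thus not enough for a quadratic loss, which is why Definition~\ref{def:pair} controls increments.

One case of the minimax problem remains open. If $m\ge3$, $\nu>1$ and the ratios $\rho_j$ are not all equal, then under \eqref{eq:room} we have located the minimax value only between $\min\{\Gamma_\sigma(\kappa),\Gamma(\nu,\rho_1)\}$ and $\Gamma_\sigma(\kappa)$. When $\sigma_k>\sigma_{k+1}>0$, both bounds give a loss of order $(\kappa-1)^2$. We have also not considered randomized features or the error made in estimating $\hat B$ from samples.

\end{document}
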